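# Unbalanced versus Balanced Wasserstein Drifting: A Rate Gap under Finite-Batch Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Generators trained by Wasserstein drifting regress onto a velocity field computed from minibatches of size $B$. Jeon et al. (2026) proved that the unbalanced Sinkhorn field can have a smaller minibatch error than the balanced one. Their theorem requires finite supports and a batch size above an unspecified threshold, and for two modes at distance $d$ it gives a gain of order $d^2$. We remove both restrictions and enlarge the gain. Under an integrability condition, we bound the unbalanced error by an explicit multiple of $1/B$ for every $B\ge1$ and identify its exact leading coefficient. For matched mixtures of bounded or Gaussian modes, the bound is uniform in the mode locations. For two Gaussian modes, we show that the balanced error is at least of order $d^2/\sqrt B$ until $B$ is exponentially large in $d^2$. In this range, marginal relaxation improves the rate in $B$ and reduces the error by a factor of order at least $d^2\sqrt B$. We compute the exact balanced constant as $d\to\infty$, and we show that a rare source mode can reverse the comparison.

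## 1 Introduction

W-Flow (Han et al., 2026) trains a one-step generator by moving its samples down the Wasserstein gradient of the Sinkhorn divergence. This gradient is available only through minibatches, and a balanced coupling must reconcile every accidental difference between the mode counts of two batches. UW-Flow (Jeon et al., 2026) replaces the marginal constraints by Kullback–Leibler penalties of strength $\tau$, so that such differences can be left unmatched.

The main theorem of Jeon et al. compares the mean squared velocity errors $\mathcal E_\tau(B)$ and $\mathcal E_\infty(B)$ of the two methods. For finitely supported laws, it shows that an inequality between two coefficients implies $\mathcal E_\tau(B)<\mathcal E_\infty(B)$ for $B\ge B_0$. Continuous laws are treated only numerically. The threshold $B_0$ is unspecified and may depend on the mode separation, whereas their image experiments use $B\le64$. Both errors are analyzed at scale $1/B$, so the resulting advantage lies in the constant.

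We first extend this theorem to laws that may be continuous and unbounded, and we give a criterion under which $B_0=1$. The main ingredient is a comparison principle for the unbalanced scaling equations. It controls the mass and cost transported from each point without reference to the diameter of the supports.

We then show that continuous modes produce a larger gap. For two matched Gaussian modes at a sufficiently large distance $d$,

$$
\mathcal E_\infty(B)\gtrsim d^2\,\mathcal E_\tau(B)\quad(B\ge1),
\qquad
\mathcal E_\infty(B)\gtrsim d^2\sqrt B\;\mathcal E_\tau(B)\quad(1\le B\le e^{c_0d^2}).
$$

The reason is that a mode typically has a surplus of about $\sqrt B$ particles. If the mode is an atom, its particles share the surplus equally and each moves by about $d/\sqrt B$. If the mode is continuous, balanced transport selects about $\sqrt B$ particles and moves each by a distance of order $d$.

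## 2 Related Work

**Transport fields for one-step generation.** Han et al. (2026) and He et al. (2026) use balanced Sinkhorn fields. Jeon et al. (2026) use the unbalanced divergence of Séjourné et al. (2019), and Shen et al. (2026) study a source-fixed relaxation and its population dynamics. Fatras et al. (2021) proposed relaxation as a remedy for minibatch mismatch. The closest result to ours is Theorem 1 of Jeon et al., whose error criterion we keep.

**Sampling error of unbalanced transport.** Séjourné et al. (2019) bound the error of the empirical cost. Andrade et al. (2026) bound that of the empirical plan for a broad class of penalties. Both work on compact spaces. The convexity modulus of Andrade et al. is exponentially small in $\|c\|_\infty/\varepsilon$, so it degenerates as modes separate. We treat only KL penalties, but obtain velocity bounds that are uniform in the separation.

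**Sampling error of balanced maps.** Entropic maps have squared error $O(1/B)$ for fixed compactly supported laws (Rigollet and Stromme, 2025). Gonzalez and Mena (2026) treat the discrete-to-subGaussian case. Stromme (2023) gives an $O(B^{-1/2})$ upper bound in terms of covering numbers. We borrow from Rigollet and Stromme the strategy of inserting population potentials into the empirical optimality equations. Our linearization follows the pattern of González-Sanz et al. (2022) and Jeon et al. (2026). The rate $B^{-1/2}$ is known to be minimax for discontinuous semi-discrete maps (Pooladian et al., 2023). We show that a similar effect governs the smooth Sinkhorn field at fixed regularization, over an exponentially long range of batch sizes.

## 3 Preliminaries

We define the two fields (Sec. 3.1) and then recall what is known about their errors (Sec. 3.2).

### 3.1 Balanced and Unbalanced Fields

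Let $q,p\in\mathcal P_2(\mathbb R^D)$, $c(x,y)=\frac12|x-y|^2$, and $\varepsilon,\tau\in(0,\infty)$. For $\mu\in\{p,q\}$, the balanced plan minimizes $\int c\,d\pi+\varepsilon\,\mathrm{KL}(\pi\|q\otimes\mu)$ over couplings of $q$ and $\mu$. With $T_{q,\mu}(x)=\mathbb E_\pi[y\mid x]$, the balanced field is $V=T_{q,p}-T_{q,q}$.

The unbalanced plan minimizes

$$
\int c\,d\pi+\tau\,\mathrm{KL}(\pi_1\|q)+\tau\,\mathrm{KL}(\pi_2\|\mu)+\varepsilon\,\mathrm{KL}(\pi\|q\otimes\mu)
\tag{1}
$$

over nonnegative measures, where KL is the generalized divergence. Write

$$
\rho=\frac{d\pi}{d(q\otimes\mu)},\qquad s=\frac{d\pi_1}{dq},\qquad t=\frac{d\pi_2}{d\mu},\qquad
U_{q,\mu}(x)=\int(y-x)\rho(x,y)\,d\mu(y).
$$

The unbalanced field is $V^\tau=U_{q,p}-U_{q,q}$. Throughout, we use

$$
K=e^{-c/\varepsilon},\qquad K\nu(x)=\int K(x,y)\,d\nu(y),\qquad
\beta=\frac\varepsilon\tau,\qquad \lambda=\frac1{1+\beta},\qquad \bar\tau=1+\frac\tau\varepsilon=\frac1{1-\lambda}.
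$$

### 3.2 Minibatch Errors

Let $\hat q,\hat p,\hat q'$ be the empirical measures of three independent i.i.d. batches $(x_i),(y_j),(x'_j)$ of size $B$, drawn from $q,p,q$. Define

$$
\mathcal E_\infty(B)=\mathbb E\|T_{\hat q,\hat p}-T_{\hat q,\hat q'}-V\|^2_{L^2(\hat q)},
\qquad
\mathcal E_\tau(B)=\mathbb E\|U_{\hat q,\hat p}-U_{\hat q,\hat q'}-V^\tau\|^2_{L^2(\hat q)}.
$$

Proposition 1 of Jeon et al. (2026) states that, for every $B\ge1$,

$$
\mathcal E_\infty(B)\ge\frac{L_\infty^2}{B},
\qquad
L_\infty^2=\operatorname{Tr}\big[\operatorname{Cov}_p(Y)+\operatorname{Cov}_q(X)+\operatorname{Cov}_q(V(X))\big].
\tag{2}
$$

For finite supports, they also prove $\mathcal E_\tau(B)=A_\tau/B+O(B^{-3/2})$. Their Theorem 1 concludes that $A_\tau<L_\infty^2$ implies $\mathcal E_\tau(B)<\mathcal E_\infty(B)$ for all large $B$.

## 4 Comparison at Every Batch Size

We bound the unbalanced error for general laws (Sec. 4.1) and deduce the comparison theorem (Sec. 4.2). We then establish the rate gap for separated modes (Sec. 4.3) and give a case in which relaxation is harmful (Sec. 4.4).

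### 4.1 Finite-Batch Velocity Error beyond Fixed Supports

The unbalanced field obeys a bound that involves neither the laws nor the dimension.

**Proposition 1 (Universal velocity bound).** *For all probability measures $q,\mu$ on $\mathbb R^D$,*

$$
\|U_{q,\mu}\|^2_{L^2(q)}\le\frac{2\tau+\varepsilon}{e},
$$

*and the constant is attained. Consequently, $\mathcal E_\tau(B)\le16(2\tau+\varepsilon)/e$ for all $q,p,B$.*

See Appendix A.2 for the proof. To obtain decay in $B$, we use two population quantities:

$$
\mathcal N_{q,\mu}=\int\frac{d\mu}{\kappa_q},\quad\text{where }\ \kappa_q(y)=\frac{Kq(y)}{\sup_{x\in\operatorname{supp}q}K(x,y)},
\qquad
\chi_{q,\mu}=\iint\rho^2\Big(\frac1s+\frac1t\Big)dq\,d\mu .
$$

The first is at least $1$, and is large when much of $\mu$ lies closest to a light part of $q$. The second measures the sampling variance of the transported masses. Set

$$
\Gamma_\tau=160\,\varepsilon\bar\tau^4\big[\mathcal N_{q,p}(1+\chi_{q,p})+\mathcal N_{q,q}(1+\chi_{q,q})\big].
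$$

**Proposition 2 (Finite-batch error for general laws).** *If $\Gamma_\tau<\infty$, then*

$$
\mathcal E_\tau(B)\le\frac{\Gamma_\tau}{B}\quad\text{for every }B\ge1,
\qquad
\lim_{B\to\infty}B\,\mathcal E_\tau(B)=A_\tau,
$$

*with $A_\tau$ given by (11).*

Appendix B contains the proof. On finite supports, $A_\tau$ is the coefficient of Jeon et al., since both equal the same limit.

### 4.2 Stability Comparison

Combining Propositions 1 and 2 with (2) gives our first theorem.

**Theorem 1 (Stability comparison for general laws).** *Let $q,p\in\mathcal P_2(\mathbb R^D)$. Then $\mathcal E_\tau(B)<\mathcal E_\infty(B)$ holds*

1. *for all sufficiently large $B$, if $\Gamma_\tau<\infty$ and $A_\tau<L_\infty^2$;*
2. *for every $B\ge1$, if $\Gamma_\tau<L_\infty^2$;*
3. *for every $B<eL_\infty^2/(16(2\tau+\varepsilon))$, with no further assumption.*

Finite supports always have $\Gamma_\tau<\infty$, so part 1 contains the theorem of Jeon et al.

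To apply part 2, we need $\Gamma_\tau$ to stay bounded while the variance grows. Call $(q,p)$ an **$(m_0,r,\sigma)$-matched mixture** if

$$
q=\sum_k a_k\,\nu_k*N(0,\sigma^2I),\qquad p=\sum_k b_k\,\nu'_k*N(0,\sigma^2I),\qquad a_k,b_k\ge m_0>0,
$$

where $\nu_k,\nu'_k$ are probability measures supported within distance $r$ of a center $o_k$. We allow $\sigma=0$. The centers are arbitrary, and $a_k$ need not equal $b_k$.

**Proposition 3 (Sensitivity uniform in the locations).**

1. *If $q,p$ are finitely supported with all masses at least $m_0$, then $\Gamma_\tau\le960\,\varepsilon\bar\tau^4/m_0^2$, wherever the atoms lie.*
2. *For matched mixtures, $\Gamma_\tau\le C(\varepsilon,\tau,m_0,r,\sigma,D)$. If $\sigma=0$, the constant does not depend on $D$.*

This is proved in Appendix C. In the fixed-support setting, relaxation therefore wins at every batch size once $L_\infty^2>960\,\varepsilon\bar\tau^4/m_0^2$. No pairing of source and target atoms is required.

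### 4.3 Rate Gap for Separated Modes

For continuous modes, (2) can underestimate the balanced error by a factor of order $\sqrt B$.

**Theorem 2 (Rate gap).** *Fix $\varepsilon,\tau,m_0,r,\sigma,D$. There are constants $C,c_0,d_0>0$ such that every $(m_0,r,\sigma)$-matched mixture with two centers at distance $d\ge d_0$ satisfies*

$$
\mathcal E_\tau(B)\le\frac CB<\frac{c_0d^2}{B}\le\mathcal E_\infty(B)\qquad\text{for every }B\ge1 .
\tag{3}
$$

*If $\sigma>0$, then in addition*

$$
\mathcal E_\infty(B)\ge\frac{c_0d^2}{\sqrt B}\qquad\text{for }1\le B\le e^{c_0d^2}.
\tag{4}
$$

The proof is in Appendix D.1. The Gaussian family simulated by Jeon et al. is covered by $m_0=r=\frac12$ and $\sigma=0.15$. The next result shows that the order in (4) cannot be increased.

**Proposition 4 (Sharpness of the balanced rate).** *In Theorem 2, let $\sigma>0$ and let $q$ and $p$ have the same weights $(\omega,1-\omega)$. Then $\mathcal E_\infty(B)\le C'(1+d^2/\sqrt B)$, with $C'$ independent of $d$ and $B$. If the modes keep their shapes and separate along a fixed direction, then for every $B$,*

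$$
\lim_{d\to\infty}\frac{\mathcal E_\infty(B)}{d^2}=\frac{\mathbb E|N-N'|}{B},
$$

*where $N,N'$ are independent $\mathrm{Binomial}(B,\omega)$ variables.*

See Appendix D.2 for the proof. The limit is asymptotic to $2\sqrt{\omega(1-\omega)/(\pi B)}$ for large $B$, whereas (2) yields only $2\omega(1-\omega)/B$.

### 4.4 Reversal under a Rare Source Mode

A comparison valid at every batch size needs some condition on the laws.

**Proposition 5 (Relaxation can increase the error).** *For every $\varepsilon,\tau$ there is $c_1>0$ with the following property. For each sufficiently large $B$, there are a two-point law $q$ and a point mass $p$ on $\mathbb R$ such that*

$$
\mathcal E_\tau(B)\ge c_1B^{-\varepsilon/(2\tau+\varepsilon)},
\qquad
\mathcal E_\infty(B)\le\frac{4(\tau+\varepsilon)\log B}{B}.
$$

The construction in Appendix E places a light source atom next to the target. That atom receives a large mass ratio $s$, which amplifies fluctuations in its count.

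## 5 Conclusion

The finite-batch advantage of marginal relaxation extends to continuous laws and, for well-separated matched modes, holds from $B=1$ onward. For Gaussian modes it improves the error from order at least $d^2/\sqrt B$ to order at most $1/B$, over an exponentially long range of batch sizes.

**Limitations.** Each error is centered at its own population field, so the results do not rank generation quality. The constants are not optimized, and for $\sigma>0$ they depend on the dimension. For $B>e^{c_0d^2}$ we prove only the gain of order $d^2$.

## References

- F. Andrade, G. Peyré, C. Poon. Sample complexity of unbalanced entropic OT. arXiv:2606.24987, 2026.
- L. Chizat, G. Peyré, B. Schmitzer, F.-X. Vialard. Scaling algorithms for unbalanced optimal transport problems. *Mathematics of Computation*, 2018.
- M. Cuturi. Sinkhorn distances: Lightspeed computation of optimal transport. *NeurIPS*, 2013.
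- K. Fatras, T. Séjourné, R. Flamary, N. Courty. Unbalanced minibatch optimal transport; applications to domain adaptation. *ICML*, 2021.
- T. Gonzalez, G. Mena. Statistical rates for entropic optimal transport in the discrete to subGaussian regime. arXiv:2609.26647, 2026.
- A. González-Sanz, J.-M. Loubes, J. Niles-Weed. Weak limits of entropy regularized optimal transport; potentials, plans and divergences. arXiv:2207.07427, 2022.
- J. Han, P. Li, Q. Guo, R. Xu, S. Ermon, E. J. Candès. One-step generative modeling via Wasserstein gradient flows. arXiv:2605.11755, 2026.
- P. He, O. Khangaonkar, H. Pirsiavash, Y. Bai, S. Kolouri. Sinkhorn-drifting generative models. arXiv:2603.12366, 2026.
- J. Jeon, M. Park, J. Choi, J. Kim, Y. Min, M. Sung. Unbalanced W-Flow: Unbalanced Wasserstein drifting under finite-batch marginal fluctuations. arXiv:2610.18552, 2026.
- A.-A. Pooladian, V. Divol, J. Niles-Weed. Minimax estimation of discontinuous optimal transport maps: The semi-discrete case. *ICML*, 2023.
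- P. Rigollet, A. J. Stromme. On the sample complexity of entropic optimal transport. *Annals of Statistics*, 2025.
- T. Séjourné, J. Feydy, F.-X. Vialard, A. Trouvé, G. Peyré. Sinkhorn divergences for unbalanced optimal transport. arXiv:1910.12958, 2019.
- Y. Shen, M. Xia, J. Jing, L. Gan, C. Ling. One-step generative modeling via unbalanced optimal transport. arXiv:2609.32708, 2026.
- A. J. Stromme. Minimum intrinsic dimension scaling for entropic optimal transport. arXiv:2306.03398, 2023.

## Appendix A: Structure of the Unbalanced Coupling

Here $(q,p)$ is an arbitrary pair of probability measures, so the results also apply to self couplings and to empirical measures. Pointwise statements hold almost everywhere. Write $U=U_{q,p}$ and $h(x)=\int c\rho\,dp$. By Cauchy–Schwarz,

$$
|U|^2\le2sh.
$$

### A.1 Scaling Equations

The following equations are standard (Chizat et al., 2018). We include a proof because the supports may be unbounded.

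**Lemma 1.** *Problem (1) has a unique minimizer. Its density is positive and satisfies*

$$
c+\varepsilon\log\rho+\tau\log s+\tau\log t=0 .
\tag{5}
$$

*With $u=s^{-1/\beta}$ and $v=t^{-1/\beta}$, we have $\rho=uvK$, $K(vp)=u^{-1/\lambda}$ and $K(uq)=v^{-1/\lambda}$.*

*Proof.* As a function of $\rho\in L^1_+(q\otimes p)$, the objective is strictly convex, lower semicontinuous by Fatou's lemma, and finite at $0$. Its sublevel sets are closed, convex and uniformly integrable, hence weakly compact. This gives existence and uniqueness.

If $\{\rho=0\}$ has positive measure, so does $E=\{\rho=0,\ \max(c,s,t)\le n\}$ for some $n$. Adding $\delta1_E$ to $\rho$ changes the objective by at most $O(\delta)+\varepsilon(q\otimes p)(E)\,\delta\log\delta$. This is negative for small $\delta$, a contradiction.

Now differentiate along $\rho(1+\delta g)$ with $g$ bounded. This is justified by the integrability of $c\rho$, $\rho|\log\rho|$, $s|\log s|$ and $t|\log t|$, and it gives (5). Exponentiating (5) and taking marginals gives the other identities. ∎

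Put $z=K(vp)$, so that $u=z^{-\lambda}$ and $s=z^{1-\lambda}$. Put also $z_\lambda(x)=\int K(x,y)^\lambda v(y)\,dp(y)$. Since $K^\lambda=Ke^{c/(\tau+\varepsilon)}$, Jensen's inequality for the probability measure $Kv\,dp/z$ gives

$$
z_\lambda\ge z\exp\Big(\frac{h/s}{\tau+\varepsilon}\Big).
\tag{6}
$$

### A.2 Proof of Proposition 1

Minkowski's integral inequality in $L^{1/\lambda}(uq)$ yields

$$
\Big(\int z_\lambda^{1/\lambda}u\,dq\Big)^{\lambda}\le\int v\,\big(K(uq)\big)^\lambda\,dp=1 .
$$

We have $uz^{1/\lambda}=s^{2+\beta}$ and $\tau(2+\beta)=2\tau+\varepsilon$. Hence (6) shows that

$$
M:=s\exp\Big(\frac{h/s}{2\tau+\varepsilon}\Big)\qquad\text{satisfies}\qquad\int M^{2+\beta}dq\le1 .
$$

In particular, $\int M^2dq\le1$, and the total mass $\int s\,dq$ is at most $1$. Applying $a\le e^{a-1}$ with $a=2(h/s)/(2\tau+\varepsilon)$ gives

$$
|U|^2\le2sh\le\frac{2\tau+\varepsilon}{e}M^2,
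$$

which proves the first bound. For two point masses, (5) gives $s=e^{-c/(2\tau+\varepsilon)}$, so equality holds at squared distance $2\tau+\varepsilon$. The bound on $\mathcal E_\tau$ follows from the triangle inequality applied to its four terms. ∎

### A.3 A Comparison Principle and Pointwise Bounds

**Lemma 2.** *Let $u',v'$ be positive and finite, with $\inf u'>0$. If $K(v'p)\le u'^{-1/\lambda}$ and $K(uq')$ is replaced by $K(u'q)\ge v'^{-1/\lambda}$ in the second scaling equation, then $u\ge u'$ and $v\le v'$. That is, the conclusion holds under the two inequalities*

$$
K(v'p)\le u'^{-1/\lambda},\qquad K(u'q)\ge v'^{-1/\lambda}.
$$

*Proof.* Let $\rho'=u'v'K$. The two inequalities say that $\int\rho'dp\le u'^{-\beta}$ and $\int\rho'dq\ge v'^{-\beta}$. In particular, $\rho'$ is integrable. Let $E=\{u<u'\}$ and $F=\{v>v'\}$. Then $\rho<\rho'$ on $E\times F^c$ and $\rho>\rho'$ on $E^c\times F$. Therefore

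$$
0\ge\iint(\rho-\rho')\big(1_E(x)-1_F(y)\big)dq\,dp
\ge\int_E(u^{-\beta}-u'^{-\beta})\,dq+\int_F(v'^{-\beta}-v^{-\beta})\,dp .
$$

Both integrands on the right are strictly positive, so $E$ and $F$ are null. ∎

**Lemma 3.** *Suppose $\int\big(K(x,y)/Kq(y)\big)^\lambda dp(y)\le\Lambda$ for $q$-almost every $x$. Then*

$$
v\le\Lambda^{\lambda^2/(1-\lambda^2)}(Kq)^{-\lambda},
\qquad s\le\Lambda^{1/(1+\lambda)},
\qquad h\le\frac{\varepsilon\bar\tau^2}{e}\Lambda^{1/(1+\lambda)} .
$$

*Proof.* Let $Z=\Lambda^{1/(1-\lambda^2)}$, $u'=Z^{-\lambda}$ and $v'=Z^{\lambda^2}(Kq)^{-\lambda}$. Then $K(u'q)=v'^{-1/\lambda}$ and

$$
K(v'p)\le\int K^\lambda v'\,dp\le Z^{\lambda^2}\Lambda=Z=u'^{-1/\lambda}.
$$

Lemma 2 gives $v\le v'$. Hence $z\le z_\lambda\le Z$ and $s\le Z^{1-\lambda}$. By (6),

$$
h\le(\tau+\varepsilon)\,s\log\frac Zz=\varepsilon\bar\tau^2\,s\log\frac{Z^{1-\lambda}}{s}\le\frac{\varepsilon\bar\tau^2}{e}Z^{1-\lambda}.\qquad∎
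$$

**Lemma 4.** *With $\chi=\chi_{q,p}$,*

$$
\iint c\rho^2\,dq\,dp\le\frac{\varepsilon\bar\tau}{e}(1+\chi),
\qquad
\iint c^2\rho^2\,dq\,dp\le\frac{8\varepsilon^2\bar\tau^2}{e^2}(1+\chi).
$$

*Proof.* Let $w=\varepsilon/\rho+\tau/s+\tau/t$. By (5) and $\log a\le a/e$, we have $c\le w/e$. By (5), $\log a\le2\sqrt a/e$ and Cauchy–Schwarz, we have $c^2\le4e^{-2}(2\tau+\varepsilon)w$. Since the total mass is at most $1$, $\iint w\rho^2\le\varepsilon+\tau\chi\le\varepsilon\bar\tau(1+\chi)$. Finally, $2\tau+\varepsilon\le2\varepsilon\bar\tau$. ∎

## Appendix B: Finite-Batch Error of the Unbalanced Field

We prove Proposition 2 by treating one coupling at a time. Fix a pair $(q,p)$ with $\mathcal N=\mathcal N_{q,p}$ and $\chi=\chi_{q,p}$ finite. Hats denote the optimal quantities for $(\hat q,\hat p)$.

### B.1 Deterministic Stability

**Lemma 5.** *For positive functions $u',v'$ on the sample points, set*

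$$
\rho'=u'v'K,\quad s'=u'^{-\beta},\quad t'=v'^{-\beta},\quad \tilde s=\int\rho'd\hat p,\quad\tilde t=\int\rho'd\hat q,\quad\tilde U=\int(y-x)\rho'd\hat p .
$$

*Then $J(x)=\int\frac{(\hat\rho-\rho')^2}{\hat\rho+\rho'}d\hat p$ satisfies*

$$
\int J\,d\hat q\le\frac1{2\beta}\left[\int\frac{(\tilde s-s')^2}{s'}d\hat q+\int\frac{(\tilde t-t')^2}{t'}d\hat p\right],
\qquad
|\hat U-\tilde U|^2\le2J\int c\,(\hat\rho+\rho')\,d\hat p .
$$

*Proof.* The second inequality is Cauchy–Schwarz. For the first, we use

$$
a(w-e^a)\le(w-1)^2\qquad(a\in\mathbb R,\ w\ge0).
\tag{7}
$$

If $a\ge0$, the left side is at most $a(w-1-a)\le(w-1)^2/4$. If $a<0$, put $m=|a|/(1+|a|)$ and $\delta=1-w\le1$. Since $e^a\le1-m$, the left side is at most $m(\delta-m)/(1-m)$. This is nonpositive if $m\ge\delta$, and at most $m\delta\le\delta^2$ otherwise. Thus (7) holds.

Now $\beta\log(\hat\rho/\rho')=-\log(\hat s/s')-\log(\hat t/t')$, so

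$$
\beta\iint(\hat\rho-\rho')\log\frac{\hat\rho}{\rho'}\,d\hat q\,d\hat p
=\int(\tilde s-\hat s)\log\frac{\hat s}{s'}\,d\hat q+\int(\tilde t-\hat t)\log\frac{\hat t}{t'}\,d\hat p .
$$

On the right, apply (7) with $a=\log(\hat s/s')$ and $w=\tilde s/s'$, and likewise for $t$. On the left, use $(a-b)\log(a/b)\ge2(a-b)^2/(a+b)$ for $a,b>0$. ∎

### B.2 Uniform Control of the Transported Mass

Set $S=20\bar\tau\mathcal N$ and $H=\varepsilon\bar\tau^2S/e$. By Jensen's inequality, Lemma 3 applies to $(q,p)$ with $\Lambda=\mathcal N^\lambda$. Since $\lambda/(1+\lambda)\le\frac12$, it gives

$$
s\le S,\qquad h\le H,\qquad|U|^2\le2\varepsilon\bar\tau^2\mathcal N/e .
\tag{8}
$$

**Lemma 6.** *The event $G=\{\hat s(x_i)\le S\text{ and }\hat h(x_i)\le H\text{ for all }i\}$ has probability at least $1-2B^{-2}$.*

*Proof.* We may assume $B\ge2$. Write $\kappa=\kappa_q$ and $\hat\kappa(y)=K\hat q(y)/\sup_{x\in\operatorname{supp}q}K(x,y)$. For fixed $y$, $\hat\kappa(y)$ is an average of $B$ i.i.d. variables in $[0,1]$ with mean $\kappa(y)$. Moreover,

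$$
K(x_i,y)/K\hat q(y)\le\min\{B,1/\hat\kappa(y)\}\qquad\text{for all }i .
$$

Let $\ell=24B^{-1}\log B$. The Chernoff bound gives $\mathbb P(\hat\kappa(y)<\kappa(y)/2)\le e^{-B\kappa(y)/8}$. Thus, outside an event of probability $B^{-2}$, every $y_j$ with $\kappa(y_j)\ge\ell$ has $\hat\kappa(y_j)\ge\kappa(y_j)/2$. Lemma 3 then applies to $(\hat q,\hat p)$ with $\Lambda=\int g\,d\hat p$, where

$$
g=(2/\kappa)^\lambda1_{\{\kappa\ge\ell\}}+B^\lambda1_{\{\kappa<\ell\}}\in[0,B^\lambda].
$$

Markov's inequality gives $p(\kappa<\ell)\le\ell\mathcal N$. Also $B^{\lambda-1}\log B\le\bar\tau/e$. Hence $\int g\,dp\le(2+24/e)\bar\tau\mathcal N$.

For $W\in[0,1]$ we have $\mathbb Ee^W\le e^{(e-1)\mathbb EW}$. Apply this to $W=g(y_j)/B^\lambda$ and use Markov's inequality. Outside another event of probability $B^{-2}$,

$$
\int g\,d\hat p\le(e-1)\int g\,dp+2B^{\lambda-1}\log B\le20\bar\tau\mathcal N=S.
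$$

Since $S\ge1$, Lemma 3 gives the claim. ∎

### B.3 The Non-Asymptotic Bound

By exchangeability, $\mathbb E\|\hat U-U\|^2_{L^2(\hat q)}=\mathbb E|\hat U(x_1)-U(x_1)|^2$. Apply Lemma 5 with $(u',v')=(u,v)$. Given $x_i$, the quantity $\tilde s(x_i)$ is a sample mean with expectation $s(x_i)$, and similarly for $\tilde t$ and $\tilde U$. Therefore

$$
\mathbb EJ(x_1)\le\frac{\bar\tau\chi}{2B},
\qquad
\mathbb E|\tilde U(x_1)-U(x_1)|^2\le\frac2B\iint c\rho^2\,dq\,dp .
$$

Let $\tilde h=\int c\rho\,d\hat p$, $E_1=\{\tilde h(x_1)\le2H\}$ and $W_B=\varepsilon\bar\tau^4\mathcal N(1+\chi)/B$. We split the expectation over three events.

**On $G\cap E_1$.** Lemma 5 gives $|\hat U-U|^2\le12HJ+2|\tilde U-U|^2$ at $x_1$. By Lemma 4, the contribution is at most $(120/e+4/e)W_B\le46W_B$.

**On $G\setminus E_1$.** Here $|\hat U-U|^2\le8SH$. Since $h\le H$, Chebyshev's inequality gives $\mathbb P(E_1^c)\le(BH^2)^{-1}\iint c^2\rho^2$. By Lemma 4, the contribution is at most $(64/e)W_B\le24W_B$.

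**On $G^c$.** This event is invariant under permutations of the sample. Proposition 1, (8) and Lemma 6 therefore give

$$
\mathbb E\big[1_{G^c}|\hat U(x_1)-U(x_1)|^2\big]
=\mathbb E\big[1_{G^c}\|\hat U-U\|^2_{L^2(\hat q)}\big]
\le\frac{6\varepsilon\bar\tau^2\mathcal N}{B^2}\le6W_B .
\tag{9}
$$

The total is at most $80W_B$. Applying this to the cross and self couplings, and using $|a-b|^2\le2|a|^2+2|b|^2$, proves $\mathcal E_\tau(B)\le\Gamma_\tau/B$.

### B.4 The Leading Coefficient

**Linear response.** Let $\mathcal H=L^2(sq)\oplus L^2(tp)$, and define

$$
\mathsf L(\phi,\psi)=\Big(\frac\phi\lambda+\frac1s\int\rho\psi\,dp,\ \ \frac\psi\lambda+\frac1t\int\rho\phi\,dq\Big),
\qquad
\mathsf D(\phi,\psi)(x)=\int(y-x)\rho\,\big(\phi(x)+\psi(y)\big)dp(y).
$$

The two integral operators in $\mathsf L$ are conditional expectations, hence contractions. Since $1/\lambda>1$, $\mathsf L$ has a bounded inverse on $\mathcal H$. By Cauchy–Schwarz and (8), $\mathsf D:\mathcal H\to L^2(q)$ satisfies $\|\mathsf D\|^2\le4H$.

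For $\xi=(X,Y)\sim q\otimes p$, set

$$
n_\xi=\Big(\frac{\rho(\cdot,Y)}s-1,\ \frac{\rho(X,\cdot)}t-1\Big),\qquad
F_\xi=-\mathsf L^{-1}n_\xi,\qquad
I_\xi(x)=(Y-x)\rho(x,Y)-U(x)+\mathsf DF_\xi(x).
$$

These random functions are centered. They are square integrable by $\chi<\infty$ and Lemma 4. With $\xi_k=(x_k,y_k)$ and $\bar I=B^{-1}\sum_{k\ge2}I_{\xi_k}(x_1)$, we will prove

$$
\mathbb E|\hat U(x_1)-U(x_1)-\bar I|^2=o(1/B).
\tag{10}
$$

Applied to both couplings, (10) gives $B\,\mathcal E_\tau(B)\to A_\tau$, where

$$
A_\tau=\mathbb E\big\|I^{q,p}_{(X,Y)}-I^{q,q}_{(X,X')}\big\|^2_{L^2(q)},
\qquad(X,Y,X')\sim q\otimes p\otimes q .
\tag{11}
$$

**Bounded approximation.** Fix $\delta>0$. By truncating $F_\xi$ and recentering, choose bounded measurable functions $f_\xi(x)$ and $g_\xi(y)$, centered in $\xi$ for every $x$ and $y$, with $\mathbb E\|(f_\xi,g_\xi)-F_\xi\|_{\mathcal H}^2\le\delta^2$. Let $\bar f,\bar g$ be their averages over $\xi_1,\dots,\xi_B$. Below, $C$ is independent of $\delta$, while the $O(\cdot)$ constants may depend on it.

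For a scalar or vector kernel $k\in L^2(q\otimes p)$ and a constant $a$, put $m(y)=a\bar f(x_1)+\bar g(y)$. We claim that

$$
\int k(x_1,\cdot)\,e^{m}\,d\hat p=\int k(x_1,\cdot)\,d\hat p+\int k(x_1,\cdot)\,m\,dp+O_{L^2}(1/B).
\tag{12}
$$

First, $m$ is bounded, and $\mathbb E[m(y_j)^4\mid\xi_1,\xi_j]=O(B^{-2})$ uniformly. So $\int k(e^m-1-m)\,d\hat p=O_{L^2}(1/B)$.

Second, $\int km\,d(\hat p-p)=B^{-2}\sum_{j,l}W_{jl}$, where

$$
W_{jl}=k(x_1,y_j)m_l(y_j)-\int k(x_1,\cdot)\,m_l\,dp,\qquad m_l(y)=af_{\xi_l}(x_1)+g_{\xi_l}(y).
$$

The $W_{jl}$ are uniformly bounded in $L^2$. The terms with $j=l$ or $1\in\{j,l\}$ number $O(B)$. Among the remaining terms, $W_{jl}$ and $W_{j'l'}$ are orthogonal unless $\{j,l\}=\{j',l'\}$, because each is centered in both of its indices given $x_1$. The double sum thus has $L^2$ norm $O(B)$, which proves (12).

**Residual of the corrected scalings.** Apply Lemma 5 with $u'=ue^{\bar f}$ and $v'=ve^{\bar g}$. Then $\tilde s/s'=s^{-1}\int\rho\,e^{\bar f/\lambda+\bar g}d\hat p$. Taking $k=\rho/\sqrt s$ and $a=1/\lambda$ in (12) gives

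$$
\sqrt s\,\Big(\frac{\tilde s}{s'}-1\Big)(x_1)
=\frac{\sqrt{s(x_1)}}B\sum_{l\ge2}\big[n_{\xi_l}+\mathsf L(f_{\xi_l},g_{\xi_l})\big]_1(x_1)+O_{L^2}(1/B).
$$

Here $[\cdot]_1$ is the first component, and the term $l=1$ has been absorbed in the remainder. The leading term has second moment at most $\|\mathsf L\|^2\delta^2/B$. The target residual is treated symmetrically.

Let $G'$ be the event that $|\bar f(x_i)|\le1$ and $|\bar g(y_i)|\le1$ for all $i$. By Hoeffding's inequality and a union bound, its complement has exponentially small probability. On $G'$ we have $s'\le e^\beta s$, $t'\le e^\beta t$ and $\rho'\le e^2\rho$ at the sample points. Lemma 5 and exchangeability of the pairs $\xi_k$ give

$$
\mathbb E[1_{G'}J(x_1)]\le C\delta^2/B+O(B^{-2}).
$$

On $\Omega=G\cap G'\cap E_1$, Lemma 5 also gives $|\hat U-\tilde U|^2\le CJ$ at $x_1$. Next, (12) with $k=(y-x)\rho$ and $a=1$ yields

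$$
\tilde U(x_1)-U(x_1)-\bar I=\frac1B\sum_{l\ge2}\mathsf D\big((f_{\xi_l},g_{\xi_l})-F_{\xi_l}\big)(x_1)+O_{L^2}(1/B).
$$

Hence $\Omega$ contributes at most $C\delta^2/B+O(B^{-2})$ to (10).

**The exceptional event.** Suppose that, given $x_1$, the variables $W_k$ are i.i.d. and centered, with $\mathbb E|W_k|^2<\infty$. Then $B^{-1}|\sum_{k\le B}W_k|^2$ is uniformly integrable. To see this, split $W_k$ into a bounded conditionally centered part, whose normalized sum has bounded fourth moment, and a conditionally centered part that is small in $L^2$.

It follows that $B|\tilde h(x_1)-h(x_1)|^2$ and $B|\bar I|^2$ are uniformly integrable. The first fact gives

$$
BH^2\,\mathbb P(E_1^c)\le\mathbb E\big[1_{E_1^c}B|\tilde h(x_1)-h(x_1)|^2\big]\to0,
$$

so $\mathbb P(\Omega^c)=o(1/B)$. The second gives $\mathbb E[1_{\Omega^c}|\bar I|^2]=o(1/B)$. Finally, (9) and the bound $|\hat U-U|^2\le8SH$ on $G$ give $\mathbb E[1_{\Omega^c}|\hat U(x_1)-U(x_1)|^2]=o(1/B)$.

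Thus $B$ times the left side of (10) has upper limit at most $C\delta^2$. Letting $\delta\to0$ proves (10) and completes the proof of Proposition 2. ∎

## Appendix C: Sensitivity Bounds Uniform in the Locations

We prove Proposition 3. Its hypotheses pass from $(q,p)$ to $(q,q)$, so it suffices to bound $\mathcal N_{q,p}$ and $\chi_{q,p}$.

**Finite supports.** The supremum defining $\kappa_q$ is attained at an atom, so $\kappa_q\ge m_0$ and $\mathcal N\le1/m_0$. Since $\int(\rho/s)\,dp=1$, we have $\rho/s\le1/m_0$, and likewise $\rho/t\le1/m_0$. The total mass is at most $1$, so $1+\chi\le3/m_0$. This proves part 1.

**Reduction to the scalings.** In general,

$$
\frac\rho s+\frac\rho t=K\big(vu^{1/\lambda}+uv^{1/\lambda}\big)\le u^{1+1/\lambda}+v^{1+1/\lambda}.
$$

Integrating against $\rho\,dq\,dp$ and using $1+1/\lambda-\beta=2$ gives the first inequality below. The second follows from $\kappa_q\ge Kq$.

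$$
\chi\le\int u^2dq+\int v^2dp,\qquad\mathcal N\le\int\frac{dp}{Kq}.
\tag{13}
$$

By symmetry, it remains to bound $\int v^2dp$ and $\int dp/Kq$.

**Bounded modes.** If $\sigma=0$, then $Kq\ge k_0:=m_0e^{-2r^2/\varepsilon}$ on the support of $p$. So $\mathcal N\le1/k_0$, and Lemma 3 with $\Lambda=k_0^{-\lambda}$ bounds $v$ in terms of $k_0$ and $\lambda$.

**Gaussian modes.** Let $\sigma>0$. All constants below depend only on $\varepsilon,\tau,m_0,r,\sigma,D$ and the indicated exponents. Put

$$
\Delta(x)=\min_k|x-o_k|,\qquad g_a=e^{-a\Delta^2/2},\qquad a_0=\sigma^{-2},\qquad\Phi(a)=\frac a{1+\varepsilon a}.
$$

There are at most $1/m_0$ centers. So for $a>0$, the sum $\sum_ke^{-a|x-o_k|^2/2}$ lies between $g_a$ and $g_a/m_0$. Gaussian integration then gives

$$
\int g_a\,dx\le C_a,\qquad C_a^{-1}g_{\Phi(a)}\le K(g_a\,dx)\le C_a\,g_{\Phi(a)} .
\tag{14}
$$

Up to the Gaussian normalization, the densities of $p$ and $q$ lie between $m_0e^{-a_0(\Delta+r)^2/2}$ and $e^{-a_0(\Delta-r)_+^2/2}$. Hence, for every $\zeta>0$,

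$$
C_\zeta^{-1}g_{a_0+\zeta}\le p,\,q\le C_\zeta\,g_{a_0-\zeta}.
\tag{15}
$$

Since $\Phi(a_0)<a_0$, we can choose $\zeta$ with $\Phi(a_0+\zeta)<a_0-\zeta$. Then (14) and (15) bound $\int dp/Kq$.

By the intermediate value theorem, some $\alpha\in(0,a_0/\lambda)$ solves $\alpha=\Phi(a_0-\lambda\alpha)$. Because $\Phi(a)<a$, we have $2\lambda\alpha<(1+\lambda)\alpha<a_0$. Choose $\eta\in(0,\alpha)$ with $2\lambda(\alpha+\eta)<a_0-\eta$. For $A>0$, set

$$
u'=(A\,g_{\alpha-\eta})^{-\lambda},\qquad v'=(A^{-1}g_{\alpha+\eta})^{-\lambda}.
$$

Note that $a_0-\lambda\alpha-\eta>0$ and that $\Phi$ is $1$-Lipschitz on $[0,\infty)$. Using (15) with $\zeta=(1-\lambda)\eta$, and then (14), we get

$$
K(v'p)\le CA^\lambda g_{\Phi(a_0-\lambda\alpha-\eta)}\le CA^\lambda g_{\alpha-\eta},
$$

$$
K(u'q)\ge C^{-1}A^{-\lambda}g_{\Phi(a_0-\lambda\alpha+\eta)}\ge C^{-1}A^{-\lambda}g_{\alpha+\eta}.
$$

With $A^{1-\lambda}=C$, Lemma 2 applies and gives $v\le v'$. Therefore

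$$
\int v^2dp\le C'\int g_{a_0-\eta-2\lambda(\alpha+\eta)}\,dx\le C''.
$$

Together with (13), this proves part 2. ∎

## Appendix D: Finite-Batch Error of the Balanced Field

Place the two centers at $0$ and $d\mathbf e$, where $|\mathbf e|=1$. Give each sample the label $0$ or $1$ of the component that generated it. A balanced empirical plan has the form $\pi_{ij}=\alpha_i\gamma_je^{\langle x_i,y_j\rangle/\varepsilon}$ with positive $\alpha_i,\gamma_j$ (Cuturi, 2013). Hence

$$
\pi_{ij}\pi_{i'j'}=\pi_{ij'}\pi_{i'j}\,e^{-\langle x_{i'}-x_i,\;y_j-y_{j'}\rangle/\varepsilon}.
\tag{16}
$$

### D.1 Proof of Theorem 2

Let $\omega$ be the weight of component $0$ in $q$. Then

$$
L_\infty^2\ge\operatorname{Tr}\operatorname{Cov}_q(X)\ge\omega(1-\omega)(d-2r)^2\qquad(d\ge2r).
$$

So (3) follows from (2) and Propositions 2 and 3. The same bound gives (4) for $B$ below any fixed $B_1$, after decreasing $c_0$.

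It remains to prove $\mathcal E_\infty(B)\gtrsim d^2/\sqrt B$ when $\sigma>0$, $B\ge B_1$ and $d\ge C_0\sqrt{\log B}$. The constants $B_1$ and $C_0$ depend only on the fixed parameters. Set

$$
R=3\sigma\sqrt{\log B},\qquad k=\lceil2\sqrt D+2\rceil,\qquad C_1=4e^{2k/\sigma^2},\qquad\eta=\frac1{4C_1}.
$$

Choose $C_0$ so that

$$
d\ge8R/\eta\ge6R,\qquad d\ge\varepsilon R\log(4C_1),\qquad d^2\ge9\varepsilon\log(2B/\eta).
\tag{17}
$$

**Reduction to two reference batches.** Let $\hat q''$ be an independent copy of $\hat q'$, and put $T'=T_{\hat q,\hat q'}$ and $T''=T_{\hat q,\hat q''}$. Conditionally on $\hat q$ and $\hat p$, the mean squared error is at least the variance of $T'$. Thus

$$
\mathcal E_\infty(B)\ge\tfrac12\,\mathbb E\|T'-T''\|^2_{L^2(\hat q)} .
\tag{18}
$$

**An event of constant probability.** Let $n,n',n''$ count the label-$0$ points in $\hat q,\hat q',\hat q''$, and let $I_0$ index those in $\hat q$. Tile $\mathbb R^D$ by cubes of side $1/R$, with one axis parallel to $\mathbf e$. Let $\mathcal Q$ be the set of cubes meeting $\{|x|\le R\}$, so that $|\mathcal Q|=O((\log B)^D)$. Write $Q^+=Q+k\mathbf e/R$ and $N(Q)=\#\{i\in I_0:x_i\in Q\}$. Consider three conditions:

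- (i) $1\le n'\le n-\sqrt B$ and $n''\ge n$.
- (ii) Every point of the three batches lies within $R$ of its center.
- (iii) $N(Q)\le C_1\big(N(Q^+)+B^{1/5}\big)$ for all $Q\in\mathcal Q$.

By the Berry–Esseen theorem for the three independent counts, (i) has probability bounded below for large $B$, uniformly in $\omega\in[m_0,1-m_0]$. Condition (ii) fails with probability at most $3B\,2^{D/2}e^{-(R-r)^2/(4\sigma^2)}=o(1)$.

For (iii), the density $f$ of component $0$ satisfies $|\nabla\log f(x)|\le(|x|+r)/\sigma^2$. For large $B$, this gives $\mathbb EN(Q)\le e^{2k/\sigma^2}\mathbb EN(Q^+)$ for all $Q\in\mathcal Q$. By Chebyshev's inequality, any cube satisfies

$$
|N(Q)-\mathbb EN(Q)|\le\tfrac12\mathbb EN(Q)+B^{1/5}
$$

except with probability at most $B^{-1/5}$. These inequalities for $Q$ and $Q^+$ imply (iii), which therefore fails with probability at most $2|\mathcal Q|B^{-1/5}=o(1)$.

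For $B\ge B_1$, conditions (i)–(iii) hold together with probability at least some $c_2>0$. We work on this event, and enlarge $B_1$ so that $B^{1/5}|\mathcal Q|\le\sqrt B/4$.

**The surplus is concentrated on few particles.** For the plan between $\hat q$ and $\hat q'$, define

$$
Z_l(x)=\sum_{j:\,x'_j\text{ has label }l}\gamma_je^{\langle x,x'_j\rangle/\varepsilon},
\qquad\theta=\frac{Z_1}{Z_0+Z_1}.
$$

Then $\theta(x_i)$ is the fraction of particle $i$ sent to label $1$. The marginal constraints and (i) give

$$
\Sigma:=\sum_{i\in I_0}\theta(x_i)\ge n-n'\ge\sqrt B .
$$

Take $x\in Q$, $\tilde x\in Q^+$, and reference points $w_0,w_1$ with labels $0,1$. By (ii) and $d\ge6R$,

$$
\langle\tilde x-x,w_1-w_0\rangle\ge\frac kR(d-2R)-\frac{\sqrt D}R(d+2R)\ge\frac dR .
$$

So the odds $Z_1/Z_0$ at $\tilde x$ exceed those at $x$ by a factor of at least $e^{d/(R\varepsilon)}\ge4C_1$. Since $o/(1+o)\ge\frac12\min\{1,o\}$ for $o\ge0$,

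$$
\theta(x)\le\eta\quad\Longrightarrow\quad\theta(\tilde x)\ge2C_1\theta(x).
\tag{19}
$$

Let $\theta_Q$ be the largest value $\theta(x_i)\le\eta$ with $i\in I_0$ and $x_i\in Q$, or $0$ if there is none. The cubes $Q^+$ are disjoint, so (iii) and (19) give

$$
\sum_{i\in I_0:\,\theta(x_i)\le\eta}\theta(x_i)
\le\sum_{Q\in\mathcal Q}\theta_QN(Q)
\le\sum_{Q\in\mathcal Q}C_1\theta_QN(Q^+)+B^{1/5}|\mathcal Q|
\le\frac\Sigma2+\frac{\sqrt B}4 .
$$

The other terms of $\Sigma$ therefore sum to at least $\sqrt B/4$, and each is at most $1$. Hence at least $\sqrt B/4$ indices $i\in I_0$ have $\theta(x_i)>\eta$. For each of them,

$$
\langle\mathbf e,T'(x_i)\rangle\ge\eta d-R .
\tag{20}
$$

**Without a surplus, particles stay in their mode.** For the plan between $\hat q$ and $\hat q''$, let $m_{ll'}$ be the mass sent from label $l$ to label $l'$. By (i), $m_{10}-m_{01}=(n''-n)/B\ge0$.

In (16), take $i,j'$ with label $0$ and $i',j$ with label $1$. By (ii), the inner product is at least $d^2-4Rd-4R^2\ge2d^2/9$. Summing over these indices gives

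$$
m_{01}^2\le m_{01}m_{10}\le e^{-2d^2/(9\varepsilon)}.
$$

By (17), each particle in $I_0$ sends a fraction at most $Bm_{01}\le\eta/2$ to label $1$. Thus

$$
\langle\mathbf e,T''(x_i)\rangle\le\eta d/2+R\qquad(i\in I_0).
\tag{21}
$$

**Combining the bounds.** By (20), (21) and (17), at least $\sqrt B/4$ particles satisfy $|T'(x_i)-T''(x_i)|\ge\eta d/4$. Then (18) yields

$$
\mathcal E_\infty(B)\ge\frac{c_2\eta^2}{128}\cdot\frac{d^2}{\sqrt B}.\qquad∎
$$

### D.2 Proof of Proposition 4

**Upper bound.** Let $\mu,\nu$ be labeled two-component laws, with label-$0$ weights $a$ and $b$. Let $M_\mu,M_\nu$ be the mean squared distances from a point to its own center. Couple the labels so that they differ with probability $|a-b|$, and draw the two points independently given the labels. By data processing, this coupling has relative entropy at most $\log2$ with respect to $\mu\otimes\nu$. Jensen's inequality and optimality of the balanced plan give

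$$
\int|T_{\mu,\nu}(x)-x|^2d\mu\le3\big(d^2|a-b|+M_\mu+M_\nu\big)+2\varepsilon\log2 .
$$

For the population pairs, $a=b$, so $\|V\|_{L^2(q)}=O(1)$ uniformly in $d$. For the empirical pairs, $\mathbb E|a-b|\le B^{-1/2}$. The upper bound follows.

**Large-separation limit.** Fix the labels and the offsets of all samples from their centers. Order the source points first by label and then by the $\mathbf e$-coordinate of the offset. Almost surely there are no ties. Let $\theta_i$ be the fraction of particle $i$ sent to label $1$ by the cross plan.

Suppose that $i$ precedes $i'$, that $y_j$ has label $1$, and that $y_{j'}$ has label $0$. The inner product in (16) then tends to $+\infty$ with $d$. Summing over $j$ and $j'$ gives $\theta_i(1-\theta_{i'})\to0$. In any limit point of $(\theta_i)$, every entry after a positive entry therefore equals $1$.

Also $\sum_i\theta_i=B-N$ is an integer, where $N$ counts the label-$0$ targets. Hence $(\theta_i)$ converges to the indicator of the last $B-N$ source points, and $T_{\hat q,\hat p}/d$ converges to $\mathbf e$ times this indicator. The same holds for the self plan, with its count $N'$. The two index sets are nested, so almost surely

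$$
d^{-2}\|T_{\hat q,\hat p}-T_{\hat q,\hat q'}\|^2_{L^2(\hat q)}\longrightarrow|N-N'|/B .
$$

For $d\ge1$, the left side is at most $4(1+O_{\max})^2$, where $O_{\max}$ is the largest offset norm. This bound is integrable. Dominated convergence and $\|V\|_{L^2(q)}=O(1)$ finish the proof. ∎

## Appendix E: Reversal of the Comparison

We prove Proposition 5. For $B\ge4$, put $b=\sqrt{\tau+\varepsilon}$, $R=b\sqrt{2\log B}$, and

$$
q=(1-B^{-1})\delta_0+B^{-1}\delta_R,\qquad p=\delta_{R+b}.
$$

**Balanced error.** The cross map is constant and has no error. The self maps $T=T_{q,q}$ and $\hat T=T_{\hat q,\hat q'}$ take values in $[0,R]$, and each averages to the mean of its second marginal. Hence

$$
\mathcal E_\infty(B)\le R\,\mathbb E\int(\hat T+T)\,d\hat q=\frac{2R^2}{B}=\frac{4(\tau+\varepsilon)\log B}{B}.
$$

**Unbalanced error.** Let $k(x)=e^{-(R+b-x)^2/(2b^2)}$ and $\gamma=\tau/(2\tau+\varepsilon)$. For any source $\mu$, solving the equations of Lemma 1 gives

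$$
U_{\mu,p}(x)=(R+b-x)\,k(x)\,I_\mu^{-\gamma},\qquad I_\mu=\int k\,d\mu .
$$

Here $k(R)=e^{-1/2}$ and $k(0)\le k(R)/B$, so $I_q\le2k(R)/B$.

Consider the event that exactly two $x_i$ equal $R$ and no $x'_j$ does. Its probability tends to $e^{-2}/2$. On this event,

$$
I_{\hat q}=I_q+\frac{k(R)-k(0)}B\ge\frac54I_q,
$$

so $|U_{\hat q,p}(R)-U_{q,p}(R)|\ge c_3B^\gamma$ for some $c_3=c_3(\varepsilon,\tau)>0$.

Lemma 3 applies with $\Lambda=2$ to both self couplings. For $(q,q)$ this follows from $\mathcal N_{q,q}\le2$, and for $(\hat q,\delta_0)$ it follows from $K\hat q(0)\ge\frac12$. Each self term therefore has magnitude at most $2R$.

The two particles at $R$ carry empirical mass $2/B$. For large $B$, we conclude that

$$
\mathcal E_\tau(B)\ge\frac{e^{-2}}4\cdot\frac2B\,\big(c_3B^\gamma-4R\big)^2\ge c_1B^{2\gamma-1}=c_1B^{-\varepsilon/(2\tau+\varepsilon)}.\qquad∎
$$
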